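\documentclass[a4paper]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}

\title{How far is discrete isotropic total variation denoising\\ from universal minimality?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimizer of the anisotropic Rudin--Osher--Fatemi (ROF) model minimizes every convex functional $\sum_v\varphi(u(v))$ over a dual ball around the data. The discrete isotropic model is known to lack this property. We determine the size of the failure.
On the $N\times N$ grid, with any norm applied to the forward differences, there is a dichotomy: either the property holds exactly, or for some data the minimizer misses the least $\ell^p$-norm by a factor of order $N^{|1-2/p|}$, the worst that any convex set allows. The Euclidean norm is of the second kind.
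We then multiply the isotropic regularization parameter by a factor $\lambda$. On the grid, the factor needed to restore the property lies between $4N-8$ and $4N-4$.
For the class of oriented graphs with $n$ vertices and in-degree at most two, we find the exact growth exponent of the worst-case loss in $\ell^p$ for all $p$ and $\lambda$. On this class the loss is bounded in all symmetric norms at once if and only if $\lambda$ is at least of order $\log n/\log\log n$.
\end{abstract}

\section{Introduction}
Let $f$ be a function on the vertex set $V$ of a graph, let $J$ be a discrete total variation, and let $u_\alpha$ minimize the ROF functional \cite{ROF}
\begin{equation}\label{eq:rof}
 \frac12\|f-u\|_2^2+\alpha J(u).
\end{equation}
By duality, $u_\alpha$ is the element of least Euclidean norm in $f-\alpha\partial J(0)$. Kirisits, Scherzer and Setterqvist \cite{KSS} showed that much more is true if $J$ is the anisotropic total variation, the sum of the absolute differences along the edges. In that case
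\begin{equation}\label{eq:universal}
 \sum_{v\in V}\varphi(u_\alpha(v))\le\sum_{v\in V}\varphi(w(v))
 \quad\text{for all } w\in f-\alpha\partial J(0) \text{ and all convex } \varphi .
\end{equation}
In the language of \cite{KrSe}, the set $\partial J(0)$ is invariant $\varphi$-minimal. This is closely tied to submodularity \cite{Bach,Fuj} and to the discrete coarea formula \cite{CGL}. In the continuum, \eqref{eq:universal} holds for the isotropic total variation \cite[Thm.~4.46]{Sch} and for the rectilinear one \cite{KiSe}.

The standard discretization of the isotropic total variation \cite{Cha},
\begin{equation}\label{eq:iso}
 \sum_{i,j}\sqrt{(u_{i+1,j}-u_{i,j})^2+(u_{i,j+1}-u_{i,j})^2},
\end{equation}
is an exception. It is pointed out in \cite[Rem.~3.1]{KSS} that its subdifferential at zero is not a polytope, which rules out \eqref{eq:universal}. That argument does not measure the failure, and we know of no earlier estimate of it. Since \eqref{eq:iso} is within a factor $\sqrt2$ of the anisotropic functional, one might expect \eqref{eq:universal} to survive up to constants. In this article we show that it does not.

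We begin with the $N\times N$ grid and allow any norm of $\R^2$ in place of the Euclidean norm in \eqref{eq:iso}. The norms $a|x|+b|y|+c|x-y|$ satisfy \eqref{eq:universal}. For every other norm, Theorem \ref{thm:dichotomy} gives data for which $\|u_\alpha\|_p$ exceeds the least $\ell^p$-norm in $f-\alpha\partial J(0)$ by a factor of order $N^{|1-2/p|}$. By H\"older's inequality no convex set can do worse. Moreover, every element of $f-\alpha\partial J(0)$ then loses a factor at least of order $N$ in $\ell^1$ or in $\ell^\infty$. A by-product is that isotropic ROF denoising has Lipschitz constant of order $N$ in the maximum norm.

We then ask whether oversmoothing helps. That is, we keep the competitors $w\in f-\alpha\partial J(0)$ but replace $u_\alpha$ by $u_{\lambda\alpha}$, where $\lambda\ge1$. Allowing one constant in the radius and one in the value is the usual notion of a near-minimizer in interpolation theory \cite{KiKr}. A suitable element exists already for $\lambda=\sqrt2$: the anisotropic minimizer with parameter $\alpha$ lies in the isotropic set $f-\sqrt2\alpha\partial J(0)$ and is at least as good as all the competitors. The isotropic minimizer needs much larger factors.
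\begin{itemize}
\item On the $N\times N$ grid, $N\ge3$, the factor $\lambda=4N-4$ restores \eqref{eq:universal} and $\lambda=4N-8$ does not (Theorem \ref{thm:exact}). No fixed $\lambda$ suffices even if the contrast of $u_{\lambda\alpha}$ is afterwards reduced by a fixed factor (Proposition \ref{prop:contrast}).
\item The functional \eqref{eq:iso} makes sense on every oriented graph of in-degree at most two. On this class, minimality in $\ell^p$, $1<p<\infty$, is restored if and only if $\lambda$ is at least an explicit constant $\lambda_p$. Otherwise the worst-case loss is a power of the number $n$ of vertices, and Theorem \ref{thm:exponent} gives the exponent.
\item On the same class, the worst-case loss over all symmetric norms is $n^{\Theta(1/(\lambda\log2\lambda))}$ up to constant factors (Theorem \ref{thm:threshold}). It stays bounded exactly when $\lambda$ is at least of order $\log n/\log\log n$.
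\end{itemize}

Our upper bounds come from the classical device of testing the optimality condition with a function of the solution. The resulting angle condition is analogous to the $L^p$-dissipativity criterion of Cialdea and Maz'ya \cite{CM}. The lower bounds on general graphs repeat an extremal configuration over a geometric sequence of scales, in the spirit of Faraco's staircase laminates \cite{Far}.

Section \ref{sec:tv} fixes the setting and introduces the angle condition. Section \ref{sec:grid} treats the grid and Section \ref{sec:graphs} general graphs. One elementary estimate is proved in the appendix.

\section{Isotropic total variation on graphs}\label{sec:tv}
By a \emph{graph} we mean a finite connected oriented graph in which every vertex has at most two incoming edges. For $u\in\R^V$ the vector $\nabla u(v)\in\R^2$ lists the differences $u(v')-u(v)$ along the edges $(v',v)$ entering $v$. A missing edge gives the entry $0$. The \emph{Cartesian graph} $G_N$ has the vertices $(i,j)$, $1\le i,j\le N$, and the edges entering $(i,j)$ come from $(i+1,j)$ and $(i,j+1)$, in this order. We call $i$ the column of $(i,j)$.

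For a norm $F$ on $\R^2$ put
\[
 J_F(u)=\sum_{v\in V}F(\nabla u(v)),\qquad K_F=\partial J_F(0).
\]
For the Euclidean norm $|\cdot|$ we write $J$ and $K$. This is the usual isotropic total variation of a graph, cf.\ \cite{GO}, and on $G_N$ it is the functional of \cite[Rem.~3.1]{KSS}. Outside Section \ref{sec:dichotomy}, $u_\alpha$ always refers to this $J$.

A map $H:V\to\R^2$ is regarded as a flow along the edges; entries belonging to missing edges play no role. The adjoint $\nabla^*H(v)$ is the \emph{net outflow} at $v$, the flow on the edges leaving $v$ minus the flow on those entering $v$. By the chain rule,
\begin{equation}\label{eq:subdiff}
 \partial J_F(u)=\{\nabla^*z: z(v)\in\partial F(\nabla u(v))\text{ for all }v\},
\end{equation}
and $u=u_\alpha$ if and only if $f-u\in\alpha\partial J_F(u)$. We write $p'=p/(p-1)$, and $c,C$ denote positive constants that may change from line to line.

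\subsection{Admissible flows}
\begin{definition}
Let $\lambda\ge1$. We call $(u,w)$ a \emph{$\lambda$-pair} if $u=u_{\lambda\alpha}$ and $w\in f-\alpha K$ for some $f$ and some $\alpha>0$. Put $z_u=\nabla u/|\nabla u|$, with $0/0=0$. A flow $H$ is \emph{admissible} for $u$ if $|H(v)-\lambda z_u(v)|\le1$ where $\nabla u(v)\neq0$, and $|H(v)|\le\lambda+1$ where $\nabla u(v)=0$. Finally,
\[
 D_u(h)=\lambda\langle z_u,\nabla h\rangle-J(h),\qquad h\in\R^V .
\]
\end{definition}

\begin{lemma}\label{lem:pairs}
Let $\varphi:\R\to\R$ be convex with right derivative $\psi$.
\begin{enumerate}
\item $(u,w)$ is a $\lambda$-pair if and only if $w=u+\alpha\nabla^*H$ for some $\alpha>0$ and some $H$ admissible for $u$.
\item If $D_u(\psi(u))\ge0$, then every $\lambda$-pair $(u,w)$ satisfies
\begin{equation}\label{eq:phi}
 \sum_{v}\varphi(u(v))\le\sum_{v}\varphi(w(v)).
\end{equation}
\item If $D_u(\psi(u))<0$ and $\varphi$ is differentiable at the values of $u$, then some $\lambda$-pair $(u,w)$ violates \eqref{eq:phi}.
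\end{enumerate}
\end{lemma}
\begin{proof}
Eliminating $f$ gives $w\in u+\alpha(\lambda\partial J(u)-K)$, so item 1 follows from \eqref{eq:subdiff}. Let $h=\psi(u)$, and note that $\nabla h$ vanishes wherever $\nabla u$ does. By convexity, the right-hand side of \eqref{eq:phi} exceeds the left by at least $\alpha\langle H,\nabla h\rangle\ge\alpha D_u(h)$. For item 3 take $H=\lambda z_u-z_h$. The difference is then $\alpha D_u(h)+o(\alpha)$ as $\alpha\to0$.
\end{proof}

\subsection{An angle condition}
\begin{definition}
For a strictly increasing $\psi:\R\to\R$ and a nonconstant triple $(x_0,x_1,x_2)$ put
\begin{equation}\label{eq:ab}
 a=(x_1-x_0,\;x_2-x_0),\qquad b=(\psi(x_1)-\psi(x_0),\;\psi(x_2)-\psi(x_0)).
\end{equation}
Let $\Lambda(\psi)$ be the supremum of $|a||b|/\langle a,b\rangle$ over all such triples. For $1<p<\infty$ let $\lambda_p=\Lambda(\psi_p)$, where $\psi_p(x)=|x|^{p-1}\sgn x$.
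\end{definition}
If $\lambda\ge\Lambda(\psi)$, every vertex contributes a nonnegative term to $D_u(\psi(u))$. Hence \eqref{eq:phi} holds for all $\lambda$-pairs on all graphs. In particular
\begin{equation}\label{eq:lp}
 \|u\|_p\le\|w\|_p\quad\text{for every $\lambda$-pair with }\lambda\ge\lambda_p .
\end{equation}
The following estimate is proved in the appendix.

\begin{lemma}\label{lem:angle}
Let $P\ge2$ and $\psi(x)=\int_0^x\rho$, where $\rho$ is even, continuous and positive away from $0$. Suppose that on $(0,\infty)$ the function $x^2\rho(x)$ is nondecreasing, $x^{-P}\rho(x)$ is nonincreasing, and $x\rho(x)\ge\psi(x)/(2P)$. Then $\Lambda(\psi)\le17P/\log P$.
\end{lemma}

\begin{lemma}\label{lem:lambdap}
We have $\lambda_2=1$ and $\lambda_p=\lambda_{p'}$. For $p\ge2$ it suffices to consider the triples $(1,-y,x)$ with $x>1$ and $0\le y\le1$, so that
\begin{equation}\label{eq:formula}
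 \arccos\frac1{\lambda_p}=\sup_{x>1,\;0\le y\le1}\Big(\arctan\frac{x^{p-1}-1}{1+y^{p-1}}-\arctan\frac{x-1}{1+y}\Big).
\end{equation}
On $[2,\infty)$ the map $p\mapsto\lambda_p$ is nondecreasing and lower semicontinuous, and
\[
 \frac{p-1}{1+2\log p}\le\lambda_p\le\frac{17p}{\log p}.
\]
\end{lemma}
\begin{proof}
For $p=2$ we have $a=b$. Since $\psi_{p'}$ is the inverse of $\psi_p$, passing to $p'$ exchanges $a$ and $b$.

Let $p\ge2$, let $\mu$ be the measure with density $\psi_p'$, and let $I_k$ be the interval between $x_0$ and $x_k$. If one of the intervals is a point, $a$ and $b$ are parallel. Otherwise, after exchanging the indices if necessary, the angle between $a$ and $b$ is
\[
 \arctan\frac{\mu(I_2)}{\mu(I_1)}-\arctan\frac{|I_2|}{|I_1|}.
\]
We move the intervals without changing their lengths or decreasing $\mu(I_2)/\mu(I_1)$. By symmetry $x_0\ge0$, and we may then place $I_2$ to the right and $I_1$ to the left of $x_0$. If $x_1>0$, translate to the left until $x_1=0$. This multiplies the density at the point $t$ by $(1-x_1/t)^{p-2}$, which is nondecreasing in $t$. If $x_1<-x_0$, translate to the right until $x_1=-x_0$. This minimizes $\mu(I_1)$ and does not decrease $\mu(I_2)$. Scaling to $x_0=1$ gives \eqref{eq:formula}.

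The expression in \eqref{eq:formula} is continuous and increasing in $p$, which gives monotonicity and semicontinuity. For the lower bound take $y=0$ and $x^{p-1}=p$. Then $x-1\le2(\log p)/(p-1)$, so $1/\lambda_p\le(1+2\log p)/(p-1)$. The upper bound is Lemma \ref{lem:angle} with $P=p$.
\end{proof}

\section{The ROF model on the Cartesian graph}\label{sec:grid}

\subsection{A dichotomy}\label{sec:dichotomy}
In this subsection $F$ is an arbitrary norm, $u_\alpha$ minimizes \eqref{eq:rof} with $J_F$ on $G_N$, and
\[
 E_p=\min\{\|w\|_p: w\in f-\alpha K_F\}.
\]
Since $\|u_\alpha\|_2=E_2$, H\"older's inequality gives $\|u_\alpha\|_p\le N^{|1-2/p|}E_p$.

\begin{theorem}\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item If $F(x,y)=a|x|+b|y|+c|x-y|$ with $a,b,c\ge0$, then \eqref{eq:universal} holds with $J_F$ for all $N$, $f$ and $\alpha$.
\item For every other norm $F$ there is $c_F>0$ with the following property. For all sufficiently large $N$ and all $\alpha>0$ there is a datum $f\notin\alpha K_F$ such that
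\begin{align}
 \|u_\alpha\|_p&\ge c_FN^{|1-2/p|}E_p&&\text{for all }1\le p\le\infty,\label{eq:worst}\\
 \max\Big\{\frac{\|w\|_1}{E_1},\frac{\|w\|_\infty}{E_\infty}\Big\}&\ge c_FN&&\text{for all }w\in f-\alpha K_F.\label{eq:noelement}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 is the known submodular case \cite{Bach,KSS}, and we recall the argument. Here $J_F$ is a nonnegative combination of terms $|u(v)-u(v')|$. Hence $\langle u^*,\psi(u)\rangle=J_F(\psi(u))$ for $u^*\in\partial J_F(u)$ and nondecreasing $\psi$. It follows that $\langle w-u_\alpha,\psi(u_\alpha)\rangle\ge0$ for $w\in f-\alpha K_F$, which implies \eqref{eq:universal}.

For item 2 we find a point of $K_F$ whose normal cone, modulo constants, is a single ray. The ray is spanned by a function consisting of a large plateau and a spike of height about $N$. Constants may depend on $F$.

\emph{Step 1: an exposed point.} The unit ball of $F$ is the closed convex hull of its exposed points \cite[Sec.~18]{Roc}. Suppose they all lie on the lines $x=0$, $y=0$, $x=y$. Then $F$ is linear on each of the six sectors between these lines. Being even, it is a linear combination of $|x|$, $|y|$, $|x-y|$, and convexity makes the coefficients nonnegative. This case is excluded.

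So there is an exposed point $\xi$ with $\xi_1\xi_2\ne0$ and $\xi_1\ne\xi_2$. Choose $\zeta\in\partial F(\xi)$ such that $\langle\zeta,\eta\rangle=F(\eta)$ only for nonnegative multiples $\eta$ of $\xi$. Transposing the grid if necessary, we may assume $\xi_2\ne2\xi_1$. Then $\sigma=1-\xi_2/\xi_1$ is not $0$ or $\pm1$, and $\xi$ is parallel to $(-1,\sigma-1)$.

\emph{Step 2: a rigid function.} Let $t_1,\dots,t_{L+1}$ be the geometric progression with $t_{j+1}=\sigma t_j$ whose term of least modulus is $1$, where $L$ is minimal with $\max|t_j|\ge N$. Then $L\le C\log N$ and $\sum|t_j|\le CN$. With $m=\lfloor N/2\rfloor$ put
\[
 h(i,j)=\begin{cases}
 t_j,& i=m,\ j\le L+1,\\
 0,& i>m,\\
 1,&\text{otherwise.}
 \end{cases}
\]
For $j\le L$ we have $\nabla h(m,j)=t_j(-1,\sigma-1)$. Choose $z(v)\in\partial F(\nabla h(v))$ with $z=\pm\zeta$ at these $L$ vertices and $z=0$ wherever $\nabla h=0$. Let $g=\nabla^*z\in\partial J_F(h)$. We claim that
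\begin{equation}\label{eq:cone}
 \{k:\langle g,k\rangle=J_F(k)\}=\{sh+\text{const}:s\ge0\}.
\end{equation}

The inclusion $\supset$ is clear. If $k$ belongs to the left-hand side, then $\langle z(v),\nabla k(v)\rangle=F(\nabla k(v))$ for every $v$. So $\nabla k$ vanishes wherever $\nabla h$ does. After subtracting a constant, $k=0$ on the columns $i>m$, and $k$ is a constant $s$ on the columns $i<m$. If $h(m,j)=1$, then $\nabla h(m-1,j)=0$, so $k(m,j)=s$. This applies to one end of the progression. For $j\le L$ the vector
\[
 \nabla k(m,j)=\big(-k(m,j),\;k(m,j+1)-k(m,j)\big)
\]
is a multiple of $(-1,\sigma-1)$, so $k(m,j+1)=\sigma k(m,j)$. Hence $k=sh$. Finally $sJ_F(h)=\langle g,k\rangle=|s|J_F(h)$ gives $s\ge0$.

\emph{Step 3: the datum.} Let $u$ be $h$ minus its mean. Then $\|u\|_2\le CN$ and
\begin{equation}\label{eq:size}
 \|u\|_p\ge c\max\{N,N^{2/p}\},\qquad 1\le p\le\infty.
\end{equation}
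For the datum $f_\beta=u+\beta g$ and the parameter $\beta>0$ the ROF minimizer is $u$. The set \eqref{eq:cone} is the normal cone of $K_F$ at $g$, and its polar is the closure of the increasing union of the sets $\beta(K_F-g)$. Therefore the sets $f_\beta-\beta K_F$ increase with $\beta$, and their union is dense in
\[
 \Pi=\Big\{w:\sum_vw(v)=0,\ \langle w,h\rangle\ge\|u\|_2^2\Big\}.
\]

For large $C$, the set $\Pi$ contains the function equal to $C$ on the first $m-1$ columns, to $-C$ on the last $m-1$ columns, and to $0$ elsewhere. It also contains a function with the two nonzero values $\pm CN$, one at the peak of $|h|$ and one at $(N,N)$. For large $\beta$ we therefore have $E_\infty\le C$ and $E_1\le CN$. So $E_p\le C\min\{N,N^{2/p}\}$, and \eqref{eq:size} gives \eqref{eq:worst}. Every $w\in\Pi$ satisfies
\[
 cN^2\le\langle w,h\rangle\le\|w\|_1+CN\|w\|_\infty,
\]
which gives \eqref{eq:noelement}. To obtain the parameter $\alpha$, take $f=(\alpha/\beta)f_\beta$.
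\end{proof}

Item 2 covers every $\ell^q$-norm on $\R^2$ with $1<q\le\infty$.

\begin{corollary}
For a norm $F$ as in item 2 and large $N$, the Lipschitz constant of $f\mapsto u_\alpha$ in $\ell^p$ lies between $c_FN^{|1-2/p|}$ and $N^{|1-2/p|}$, for all $\alpha>0$ and $1\le p\le\infty$.
\end{corollary}
\begin{proof}
The map is nonexpansive in $\ell^2$, which gives the upper bound. If $w$ attains $E_p$, then the datum $f-w\in\alpha K_F$ has the minimizer $0$. Now apply \eqref{eq:worst}.
\end{proof}

\subsection{Oversmoothing}
We return to the Euclidean norm.

\begin{theorem}\label{thm:exact}
Let $N\ge3$. If $\lambda\ge4N-4$, then every $\lambda$-pair on $G_N$ satisfies \eqref{eq:phi} for all convex $\varphi$. If $1\le\lambda\le4N-8$, then some $\lambda$-pair on $G_N$ has $\|u\|_1>\|w\|_1$.
\end{theorem}
\begin{proof}
For nondecreasing $\psi$, the function $\psi(u)$ is a constant plus a nonnegative combination of indicators of superlevel sets $S$ of $u$. As $D_u$ is superadditive and positively homogeneous, the first claim follows once $D_u(1_S)\ge0$ for these sets. Call an edge \emph{cut} if it has exactly one end in $S$. Then
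\[
 \langle z_u,\nabla1_S\rangle=\sum_{e\text{ cut}}|z_u(e)|,\qquad J(1_S)\le\#\{\text{cut edges}\}.
\]
Call a vertex other than $(N,N)$ \emph{terminal} if all edges entering it are cut. Each terminal vertex contributes at least $1$ to the sum.

Suppose a cut edge $e$ enters a vertex $(i,j)$ that is not terminal. Then a second edge enters $(i,j)$ and is not cut. The unit square with lower left corner $(i,j)$ has an even number of cut sides, so exactly one of its top and right sides is cut. Call that side the successor of $e$. Different edges have different successors, so the cut edges split into chains, each ending with an edge that enters a terminal vertex. Along a chain the value $i+j$ of the entered vertex increases by one at each step and stays in $[2,2N-1]$. At most two chains end at a given vertex. Hence there are at most $4N-4$ cut edges per terminal vertex, and $D_u(1_S)\ge0$.

For the second claim take the staircase $S=\{(i,j):0\le i-j\le1,\ i\le N-1\}$ and a large number $\theta$. Put $u(i,j)=\theta^{i+j}$ on $S$. Put $u=-1$ at the vertices outside $S$ that are adjacent to $S$, except at $(N-1,N)$, and $u=-\theta^{2N}$ at all remaining vertices.

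Two cut edges enter $(N-1,N-1)$, and their contribution to $\sum|z_u(e)|$ tends to $1$ as $\theta\to\infty$. One cut edge enters each of the other $2N-4$ vertices of $S$, each $(i,i+1)$ with $i\le N-2$, and each $(i+2,i)$ with $i\le N-3$. At these vertices the other difference is larger by a factor of order at least $\theta$, so their contributions tend to $0$. Thus
\[
 D_u(1_S)\to\lambda-(4N-9+\sqrt2)<0 .
\]
Since $\sgn u=2\cdot1_S-1$, item 3 of Lemma \ref{lem:pairs} applies with $\varphi=|\cdot|$.
\end{proof}

For $p\le2$, large Cartesian graphs already require a factor of the order of $\lambda_p$.

\begin{proposition}
Let $N\ge3$, $1<p\le2$ and $X=\min\{N,p'/\log p'\}$. The inequality $\|u\|_p\le\|w\|_p$ holds for all $\lambda$-pairs on $G_N$ if $\lambda\ge17X$, and fails for some if $1\le\lambda<cX$. The constant $c>0$ is absolute.
\end{proposition}
\begin{proof}
The first claim follows from Theorem \ref{thm:exact}, \eqref{eq:lp} and Lemma \ref{lem:lambdap}. For the second let $q=p-1$ and $\theta=p'=1+1/q$. Put $u(1,j)=\theta^j$ and $u=0$ elsewhere, and let $Y=\sum_{j=1}^N\theta^{q(j-N)}$. For $j<N$ the vertex $(1,j)$ contributes at most $q\theta^{qj}+\theta^{q(j+1)}-\theta^{qj}$ to $\langle z_u,\nabla\psi_p(u)\rangle$, and $(1,N)$ contributes $\theta^{qN}$. Hence
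\[
 D_u(\psi_p(u))\le\theta^{qN}\big(\lambda(qY+2)-Y\big).
\]
Since $Y\ge e^{-1}\min\{N,1/(q\log\theta)\}$ and $1/q\ge p'/2$, this is negative for $\lambda<cX$.
\end{proof}

One can relax \eqref{eq:phi} further by shrinking $u$ towards its mean $\bar u$, which is also the mean of $f$ and of $w$. The next example, which makes use of the boundary of the grid, shows that constants do not suffice here either.

\begin{proposition}\label{prop:contrast}
Let $\lambda\ge1$ and let $N$ be a multiple of $L=\lceil4\lambda+2\rceil$. Suppose that $\Gamma>0$ and
\[
 \sum_v\varphi\Big(\bar u+\frac{u(v)-\bar u}{\Gamma}\Big)\le\sum_v\varphi(w(v))
\]
for all convex $\varphi$ and all $\lambda$-pairs on $G_N$. Then $\Gamma\ge N/(8(4\lambda)^L)$.
\end{proposition}
\begin{proof}
Let $\theta=4\lambda$, and let $r_j\in\{1,\dots,L\}$ be congruent to $j$ modulo $L$. Put
\[
 u(i,j)=-\frac{\lambda}{N-2}\ \ (i\le N-2),\qquad u(N-1,j)=-\theta^{r_j},\qquad u(N,j)=\frac14 .
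\]
For $i\le N-2$ let $H(i,j)=(-i\lambda/(N-2),0)$. On column $N-1$ let $H=\lambda z_u$, except that for $r_j<L$ the first entry, which lies in $(0,\frac12)$, is replaced by $-\frac12$. Let $H(N,j)=(0,-r_j/4)$ if $r_j<L$, and $H(N,j)=0$ otherwise. This flow is admissible.

Let $w=u+\nabla^*H$. It vanishes for $i\le N-2$. On column $N-1$ the net outflow is at most $\lambda+\frac12<\theta$. On column $N$ it equals $-\frac14$ if $r_j<L$, and is at most $\lambda-(L-1)/4\le-\frac14$ otherwise. So $w\le0$ and $-2\theta^L/N\le\bar u<0$. The choice $\varphi(x)=\max\{x,0\}$ forces $\bar u+(\frac14-\bar u)/\Gamma\le0$, whence $\Gamma\ge1/(4|\bar u|)$.
\end{proof}

\section{The ROF model on general graphs}\label{sec:graphs}
Let $R_p(n,\lambda)$ be the supremum of $\|u\|_p/\|w\|_p$ over all $\lambda$-pairs with $w\ne0$ on graphs with at most $n$ vertices. Recall that our graphs have in-degree at most two. Define $R(n,\lambda)$ in the same way, with the supremum also taken over all \emph{symmetric} norms, those invariant under permutations and sign changes. Constant data show that $R\ge R_p\ge1$.

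By Lemma \ref{lem:lambdap} there is a largest $r=r(\lambda)\in[2,\infty)$ with $\lambda_r\le\lambda$, and $\lambda_p\le\lambda$ holds exactly for $r'\le p\le r$.

\begin{theorem}\label{thm:exponent}
Fix $\lambda\ge1$ and $1\le p\le\infty$, and let
\[
 \gamma=\max\Big\{0,\ \frac1r-\frac1p,\ \frac1p-\frac1{r'}\Big\}.
\]
Then $n^{\gamma-o(1)}\le R_p(n,\lambda)\le n^\gamma$ as $n\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:threshold}
There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $\lambda\ge1$,
\[
 c\,n^{c/(\lambda\log2\lambda)}\le R_1(n,\lambda)\le R(n,\lambda)\le8\,n^{C/(\lambda\log2\lambda)} .
\]
In particular, $R(n,\lambda(n))$ is bounded if and only if $\liminf_{n\to\infty}\lambda(n)\log\log n/\log n>0$.
\end{theorem}

In both theorems the lower bounds are realized by graphs of total degree at most $10$.

\subsection{Upper bounds}
\begin{proof}[Proof of the upper bound in Theorem \ref{thm:exponent}]
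For $r'\le p\le r$ use \eqref{eq:lp}. For $p>r$ we have $\|u\|_p\le\|u\|_r\le\|w\|_r\le n^\gamma\|w\|_p$. For $p<r'$ we have $\|u\|_p\le n^\gamma\|u\|_{r'}\le n^\gamma\|w\|_{r'}\le n^\gamma\|w\|_p$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:threshold}]
Let $\|w\|_{(k)}$ be the sum of the $k$ largest values of $|w|$. By Ky Fan's dominance principle \cite[Chap.~IV]{Bha}, an inequality that holds for all these norms holds for all symmetric norms. Fix $k$ and let $\sigma=\|w\|_{(k)}$. The remaining values of $|w|$ are at most $\sigma/k$. Therefore
\[
 \|u\|_{(k)}^2\le k\|u\|_2^2\le k\|w\|_2^2\le(k+n/k-1)\sigma^2\le n\sigma^2,
\]
which settles the case $\lambda\le100$.

For $\lambda>100$ put $P=(\lambda\log\lambda)/34$. Then $P\ge\sqrt\lambda$, so $17P/\log P\le\lambda$. Define an even function by
\[
 \rho(x)=x^P\quad(0\le x\le1),\qquad \rho(x)=\max\{x^{-2},\,x^{1/P-1}/P\}\quad(x\ge1),
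\]
and let $\psi(x)=\int_0^x\rho$ and $\varphi(x)=\int_0^x\psi$. We have $\psi(x)\le2x^{1/P}$ for $x\ge0$ and $\psi(2)\ge\frac12$. So Lemma \ref{lem:angle} applies, and
\[
 \tfrac12(|x|-2)\le\varphi(x)\le2|x|^{1+1/P},\qquad \varphi(x)\le|x|^P\ \text{ for }|x|\le1 .
\]

Let $t=n^{1/P}\sigma/k$. The $k$ largest values of $|w|/t$ are at most $n$, so they contribute at most $2n^{1/P}\sigma/t=2k$ to $\sum\varphi(w/t)$. The others are at most $n^{-1/P}$ and contribute at most $1$ in total. Since $(u/t,w/t)$ is a $\lambda$-pair, \eqref{eq:phi} gives $\frac12(\|u\|_{(k)}/t-2k)\le3k$. This is $\|u\|_{(k)}\le8n^{1/P}\sigma$.
\end{proof}

\subsection{Lower bounds}
We build the graph, the function $u$ and an admissible flow $H$ together, and put $w=u+\nabla^*H$. The graph may be disconnected at intermediate stages. The first lemma lets vertices with the same value share their outflow.

\begin{lemma}\label{lem:glue}
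Let $y_1,\dots,y_m$, $m\ge2$, be vertices with the same value of $u$. Suppose their net outflows $c_l$ satisfy $|c_l|\le\lambda+1$, and let $Q=\sum c_l$. One can add $4m$ vertices with that value and extend the flow admissibly, so that the $5m$ vertices are connected and each has net outflow $Q/(5m)$. Each new vertex has two incoming edges, and each $y_l$ gets eight new outgoing edges.
\end{lemma}
\begin{proof}
Let $e=Q/(5m)$. The numbers $c_l-5e$ have sum zero and modulus at most $2(\lambda+1)$. Order them so that their partial sums $S_l$ obey the same bound, by always choosing a term whose sign is opposite to that of the current sum. Read the indices cyclically. For each $l$ add four vertices, each with an edge from $y_l$ carrying $-S_l/4-e$ and an edge from $y_{l+1}$ carrying $S_l/4$.

The new vertices have net outflow $e$, and $y_l$ has net outflow $c_l-S_l-4e+S_{l-1}=e$. At a new vertex $\nabla u=0$ and $|H|^2\le(\frac{49}{100}+\frac14)(\lambda+1)^2$, so the flow is admissible.
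\end{proof}

A \emph{cell} consists of three vertices $v_0,v_1,v_2$, the edges $(v_1,v_0)$ and $(v_2,v_0)$, nonzero values of $u$, and an admissible vector $H(v_0)$. Its \emph{mirror image} has the opposite values and the opposite flow.

\begin{lemma}\label{lem:realize}
Take finitely many disjoint cells, together with one mirror image of each. Suppose that all values have modulus at most $\frac15$ and all net outflows have modulus at most $\lambda+1$. For each positive value $t$ that occurs, let $\nu_t$ be the number of vertices with this value and $Q_t$ their total net outflow. Call $t$ \emph{absorbing} if
\[
 -Q_t-\lambda-1\ge5t(\nu_t+1).
\]
Then there is a $\lambda$-pair $(u,w)$ on a graph of degree at most $10$ such that $u$ takes only the values $\pm t$ and $0$, and the following hold.
\begin{enumerate}
\item If $t$ is absorbing, then $w=0$ on the two sets $\{u=\pm t\}$. Each of them has between $(-Q_t-\lambda-1)/t$ and $2\lambda\nu_t/t$ elements.
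\item Otherwise $|w|\le2\lambda t$ on these sets, and each has between $1$ and $11\nu_t/t$ elements.
\item On $\{u=0\}$ we have $w=0$, and this set has ten elements for each $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $t$ add an edge from a new vertex of value $t$ to a new vertex of value $0$. Any flow $d\in[\lambda-1,\lambda+1]$ on it is admissible. If $t$ is absorbing, choose $d$ so that $m=(-Q_t-d)/(5t)$ is an integer; then $m\ge\nu_t+1$. Otherwise take $d=\lambda$ and $m=\lceil(\nu_t+1)/t\rceil$.

Add isolated vertices of value $t$ until there are $m$ vertices with this value, and apply Lemma \ref{lem:glue} to them. On the resulting $5m$ vertices,
\[
 w=t+\frac{Q_t+d}{5m}.
\]
Do the mirrored construction for $-t$. Since $|Q_t|\le(\lambda+1)\nu_t$, items 1 and 2 follow. The vertices of value $0$ have total net outflow zero. Applying Lemma \ref{lem:glue} to them gives item 3 and makes the graph connected.
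\end{proof}

We use the following family of cells. Let $\theta>1$, $x=\theta^k$ and $y=\theta^{-l}$, with integers $k\ge1$ and $l\ge0$. Let $(-A,B)$ be admissible for the values $(1,-y,x)$. The net outflows at $v_0,v_1,v_2$ are then $A-B$, $-A$, $B$. Put $t_j=\tau\theta^{-j}$ with $\tau>0$. For $0\le j\le T$ take $m_j$ cells with the values $t_j(1,-y,x)$ and the flow $(-A,B)$, together with their mirror images. Set $m_j=0$ for all other $j$. Writing $\nu_j,Q_j$ for $\nu_{t_j},Q_{t_j}$, we have
\begin{equation}\label{eq:balance}
 \nu_j=m_{j+k}+m_j+m_{j-l},\qquad Q_j=Bm_{j+k}+(A-B)m_j+Am_{j-l}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:exponent}]
We may assume $\gamma>0$. Choose $s$ with $r<s<p$ or $p<s<r'$, and let $q=s-1$. Then $\lambda_s>\lambda$. Constants in this proof do not depend on $T$.

\emph{Step 1: the cell.} There is a triple $(1,-y,x)$ with $x>1$ and $0\le y\le1$ whose vectors \eqref{eq:ab} for $\psi_s$ satisfy
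\[
 \lambda\langle a,b\rangle<|a||b| .
\]
For $s>2$ this is Lemma \ref{lem:lambdap}. For $s<2$ take such a triple for $s'$ and apply $\psi_{s'}$ to it. After a small perturbation, $x=\theta^k$ and $y=\theta^{-l}$ with $\theta>1$ and positive integers $k,l$.

Let $(-A,B)=\lambda a/|a|-b/|b|$. This vector is admissible. Since $a$ and $b$ both have a negative first and a positive second entry, $|A|$, $|B|$ and $|A-B|$ are at most $\lambda+1$. Taking inner products with $a$ and $b$ gives
\[
 A(1+y)+B(x-1)>0,\qquad \kappa:=-A(1+y^q)-B(x^q-1)>0 .
\]
The quotient $(x^q-1)/(1+y^q)$ increases with $q$. It follows that $B<0<A$ if $q>1$, and $A<0<B$ if $q<1$.

\emph{Step 2: the absorbing values.} Let $T\ge k+l$ and $m_j=\lceil M\theta^{qj}\rceil$ for $0\le j\le T$, where $M\ge1$. The values $t_j$ that occur are those with $-k\le j\le T+l$. Without rounding and truncation, \eqref{eq:balance} would give $Q_j=-\kappa M\theta^{qj}$. Let
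\[
 I=\{-k,\dots,T-k\}\ \text{ if }q>1,\qquad I=\{l,\dots,T+l\}\ \text{ if }q<1 .
\]
For $j\in I$ with $j\le T$, truncation removes only terms with positive coefficients. For $j\in I$ with $j>T$ we have $Q_j=Am_{j-l}$ and $A<0$. With $\kappa'=\min\{\kappa,|A|y^q\}$ we obtain
\[
 Q_j\le-\kappa'M\theta^{qj}+3(\lambda+1),\qquad j\in I .
\]
Also $\nu_j\le6x^qM\theta^{qj}$ for all $j\ge-k$. Fix $M$ so large that $-Q_j-\lambda-1\ge\kappa'M\theta^{qj}/2$ on $I$. Then fix $\tau$ so small that $t_{-k}\le\frac15$ and every $t_j$ with $j\in I$ is absorbing. Neither choice depends on $T$.

\emph{Step 3: the norms.} Apply Lemma \ref{lem:realize}. The set $\{u=t_j\}$ has at most $C\theta^{sj}$ elements, and at least $c\theta^{sj}$ if $j\in I$. So the graph has at most $C\theta^{sT}$ vertices. Note that $w\ne0$, because $\|w\|_2\ge\|u\|_2$.

If $q>1$, then $w$ vanishes outside the sets $\{u=\pm t_j\}$ with $j>T-k$, where $|w|\le C\theta^{-T}$. Hence
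\[
 \|w\|_p\le C\theta^{-T+sT/p},\qquad\|u\|_p\ge\tau .
\]
If $q<1$, then $w$ vanishes outside the sets with $j<l$, and $T\in I$. Hence
\[
 \|w\|_p\le C,\qquad\|u\|_p\ge c\,\theta^{-T+sT/p}.
\]
Taking the largest $T$ with $C\theta^{sT}\le n$, we get $R_p(n,\lambda)\ge c\,n^{|1/s-1/p|}$ for large $n$ in both cases. Now let $s$ tend to $r$ or $r'$, respectively.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:threshold}]
The constants must now be independent of $\lambda$, so we use an explicit cell. Let $\theta=1+8\lambda$, $k=1$ and $l=0$. For the values $(1,-1,\theta)$ the first entry of $\lambda z_u(v_0)$ lies in $[-\frac14,0]$ and the second in $[\lambda-\frac1{32},\lambda]$. Hence $(-A,B)=(\frac12,\lambda)$ is admissible, and the net outflows have modulus at most $\lambda+1$.

Put $\beta=1+1/(2\lambda)$, $m_j=\lceil12\lambda\beta^j\rceil$ for $0\le j\le T$, and $t_{-1}=1/100$. For $0\le j\le T$, \eqref{eq:balance} gives
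\[
 Q_j=\lambda m_{j+1}-(\lambda+1)m_j\le\lambda-\frac{m_j}2,\qquad\nu_j+1\le5m_j .
\]
So $-Q_j-\lambda-1\ge m_j/4$, and $t_j$ is absorbing. The only other positive value is $t_{-1}$, with $\nu_{-1}=m_0\le13\lambda$. Lemma \ref{lem:realize} yields a graph with at most $(C\lambda)^{T+3}$ vertices and a $\lambda$-pair with
\[
 \|w\|_1\le C\lambda^2,\qquad\|u\|_1\ge\sum_{j=0}^T\frac{m_j}4\ge6\lambda^2(\beta^{T+1}-1).
\]

Choose $T+3=\lfloor\log n/\log(C\lambda)\rfloor$. Together with $R_1\ge1$, which also covers the case $T<0$, we obtain $R_1(n,\lambda)\ge c\beta^{T+4}$. Since $\beta\ge e^{1/(3\lambda)}$, the claim follows.
\end{proof}

\section{Conclusion}
Among the functionals obtained by applying a norm to the forward differences on the grid, the universal minimality theorem of \cite{KSS} extends to the submodular ones and to no others, even approximately. Every other norm loses the largest possible power of $N$ in each $\ell^p$. For the Euclidean norm, oversmoothing restores the property on $G_N$ at a factor $4N-O(1)$. On graphs of in-degree at most two it restores minimality in all symmetric norms up to a constant at a factor of order $\log n/\log\log n$.

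The graphs constructed in Section \ref{sec:graphs} are not Cartesian. The upper bounds of that section apply to $G_N$, but we have not determined how the loss in $\ell^1$ or $\ell^\infty$ grows on $G_N$ for a fixed $\lambda>1$.

\appendix
\section{Appendix: Proof of Lemma \ref{lem:angle}}
Let $\mu$ be the measure with density $\rho$, and let $\eta=(\log P)/(16P)<1/40$. We first show that if two intervals $I,I'$ have a common endpoint $x_0$, then
\begin{equation}\label{eq:intervals}
 s:=|I'|\le\eta|I|\quad\Longrightarrow\quad\mu(I')\le\mu(I)/\eta .
\end{equation}
This is clear if they lie on the same side of $x_0$. Otherwise assume $x_0\ge0$ by symmetry, and distinguish four cases.
\begin{enumerate}
\item \emph{$I$ lies to the right and $s\le x_0/2$.} As $x^2\rho(x)$ is nondecreasing, $\rho\le4\rho(x_0)$ on $I'$ and $\rho\ge\frac49\rho(x_0)$ on $[x_0,x_0+s]$. So $\mu(I')\le9\mu(I)$.
\item \emph{$I$ lies to the right and $s>x_0/2$.} Then $I'\subset[-2s,2s]$ and $I\supset[2s,s/\eta]$. Using $x\rho(x)\ge\psi(x)/(2P)$ and $1/(2\eta)\ge\sqrt P$, we get
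\[
 \mu(I)\ge\frac{\psi(2s)}{2P}\log\frac1{2\eta}\ge4\eta\,\psi(2s)\ge2\eta\,\mu(I').
\]
\item \emph{$I$ lies to the left and $s\le4\eta x_0$.} Compare $I'$ with $[x_0-s,x_0]\subset I$. As $x^{-P}\rho(x)$ is nonincreasing,
\[
 \frac{\mu(I')}{\mu(I)}\le\Big(\frac{1+4\eta}{1-4\eta}\Big)^P\le e^{9\eta P}=P^{9/16}\le\frac1\eta .
\]
\item \emph{$I$ lies to the left and $s>4\eta x_0$.} Then $x_0<|I|/4$ and $s\le|I|/2$. So $-I'\subset I$ and $\mu(I')\le\mu(I)$.
\end{enumerate}

Now let $a,b$ be as in \eqref{eq:ab}, labelled so that $|a_2|\le|a_1|$. Corresponding entries have the same sign, so the angle between $a$ and $b$ is $|\omega_a-\omega_b|$, where
\[
 \omega_a=\arctan\frac{|a_2|}{|a_1|}\in[0,\pi/4],\qquad\omega_b=\arctan\frac{|b_2|}{|b_1|}\in[0,\pi/2).
\]
By \eqref{eq:intervals}, either $\omega_a>\arctan\eta$ or $\omega_b\le\arctan(1/\eta)$. In both cases the angle is at most $\arctan(1/\eta)$. Hence $\Lambda(\psi)\le\sqrt{1+\eta^{-2}}\le17P/\log P$. \qed

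\begin{thebibliography}{99}
\footnotesize
\bibitem{Bach} F.~Bach. Learning with submodular functions: a convex optimization perspective. \emph{Found. Trends Mach. Learn.} 6, 2013.
\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Cha} A.~Chambolle. An algorithm for total variation minimization and applications. \emph{J. Math. Imaging Vision} 20, 2004.
\bibitem{CGL} A.~Chambolle, A.~Giacomini and L.~Lussardi. Continuous limits of discrete perimeters. \emph{ESAIM Math. Model. Numer. Anal.} 44, 2010. arXiv:0902.2313.
\bibitem{CM} A.~Cialdea and V.~Maz'ya. Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients. \emph{J. Math. Pures Appl.} 84, 2005.
\bibitem{Far} D.~Faraco. Milton's conjecture on the regularity of solutions to isotropic equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 20, 2003.
\bibitem{Fuj} S.~Fujishige. \emph{Submodular Functions and Optimization}. 2nd ed., Elsevier, 2005.
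\bibitem{GO} G.~Gilboa and S.~Osher. Nonlocal operators with applications to image processing. \emph{Multiscale Model. Simul.} 7, 2008.
\bibitem{KSS} C.~Kirisits, O.~Scherzer and E.~Setterqvist. Invariant $\varphi$-minimal sets and total variation denoising on graphs. \emph{SIAM J. Imaging Sci.} 12, 2019. arXiv:1807.10514.
\bibitem{KiSe} C.~Kirisits and E.~Setterqvist. On the ROF model in rectilinear anisotropy: piecewise constant approximation and universal minimality. arXiv:1910.05186.
\bibitem{KiKr} S.~Kislyakov and N.~Kruglyak. \emph{Extremal Problems in Interpolation Theory, Whitney--Besicovitch Coverings, and Singular Integrals}. Birkh\"auser, 2013.
\bibitem{KrSe} N.~Kruglyak and E.~Setterqvist. Discrete taut strings and real interpolation. \emph{J. Funct. Anal.} 270, 2016.
\bibitem{Roc} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{ROF} L.~I.~Rudin, S.~Osher and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D} 60, 1992.
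\bibitem{Sch} O.~Scherzer, M.~Grasmair, H.~Grossauer, M.~Haltmeier and F.~Lenzen. \emph{Variational Methods in Imaging}. Springer, 2009.
\end{thebibliography}

\end{document}
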